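# A Short Proof of the Recovery Guarantee for Iterative Hard Thresholding with Low Precision Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Low precision storage reduces the amount of data that a compressive sensing solver has to move. Gürel et al. gave a recovery guarantee for QIHT, a version of normalized Iterative Hard Thresholding (IHT) that rounds both the measurement matrix and the observations at random. We give a short, self-contained proof of this guarantee for real and complex data. We view each iteration as an ordinary IHT step for one quantized matrix, and collect all errors in one noise vector whose second moment can be computed exactly. The proof also bounds the root mean square error, lowers the constants, and removes the hypothesis on the full precision matrix.

## I. Introduction

The running time of a large sparse recovery problem is often dominated by reading the measurement matrix from memory. For this reason Gürel et al. [1] proposed to run normalized IHT [2], [3] on quantized data. Their main theorem says that quantization adds one explicit term to the usual error bound.

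Their algorithm uses two independent quantizations of the matrix in each iteration, one for the residual and one for the adjoint. The standard analyses assume that these matrices coincide (Table I). The proof in [1] therefore compares each quantized step with a full precision step and estimates five error terms in turn. We show that this comparison can be dropped.

**Table I.** Setting and Restricted Isometry Property (RIP) hypotheses of related analyses.

| | Matrices in one iteration | RIP assumed for | Error controlled |
|---|---|---|---|
| Blumensath and Davies [3] | exact matrix | $\Phi$ | deterministic |
| Chen and Gu [4] | one fixed perturbation | $\Phi$ and its perturbation | deterministic |
| Gürel et al. [1] | two quantizations | $\Phi$ and $Q(\Phi)$ | mean |
| **This work** | two quantizations | $Q(\Phi)$ | root mean square |

*Summary of technical contributions.* Our proof uses one two-term identity for the error before thresholding, one variance computation, and one scalar recursion. Two observations make the recursion contract. First, the RIP hypothesis of [1] already forces the rounding variance of each column to be small (Lemma 1). Second, the part of the noise that depends on the current iterate is controlled by the error before thresholding (Lemma 2). We prove every estimate that we use.

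*Notation.* Vectors and matrices are real or complex. We write $A^*$ for the Hermitian transpose and $\|\cdot\|$ for the Euclidean or operator norm. The $j$th column of $\Phi$ is $\phi_j$. The vector $u_T$ equals $u$ on the index set $T$ and vanishes elsewhere. The operator $H_s$ keeps $s$ entries of largest magnitude, with ties broken arbitrarily, and $x^s=H_s(x)$.

### A. Background and Problem Definition

An arbitrary vector $x$ is observed through
$$y=\Phi x+e,$$
where $\Phi$ is an $M\times N$ matrix and $e$ is noise. The goal is to approximate $x^s$. The setting of [1] has $1\le s\le M\ll N$; we use only $1\le s\le N$ and $N\ge2$.

A matrix $A$ has the *non-symmetric RIP* of order $2s$, with constants $0<\alpha\le\beta$, if
$$\alpha\|u\|\le\|Au\|\le\beta\|u\|\quad\text{for all $2s$-sparse }u.\tag{1}$$
No other order occurs, so we omit the subscript $2s$ on the constants.

### B. Related Work

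The outline of our proof is the standard one for IHT [2], [5]. One bounds the error before thresholding on sets of $2s$ indices and then accounts for thresholding. Chen and Maleki [6] give a recent general formulation, and Nguyen, Needell and Woolf [7] treat inexact gradients.

The closest precedent is the idea of moving a matrix perturbation into the noise. It appears in Herman and Strohmer [8] and was applied to IHT by Chen and Gu [4]. Those papers have a single perturbed matrix, so their noise is independent of the iterate. With two quantizations, the noise grows with the current error and could destroy the contraction.

Several of our ingredients are known. The first inequality of Lemma 2 is a slightly relaxed form of the thresholding bound of Shen and Li [9] and Zhao and Luo [10], and its proof follows [5], [10]. Lemma 3 combines standard RIP estimates with a splitting of supports that is also used in [1]. The estimate for the tail of $x$ is from Needell and Tropp [11, Proposition 3.5]. We know of no earlier source for Lemma 1, and of no proof of the QIHT guarantee besides that in [1].

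## II. Background: Low Precision Iterative Thresholding

### A. The Algorithm

The quantizer $Q(\cdot,b)$ has equally spaced levels, with spacing $\Delta\le2^{2-b}$, whose range contains the data. This includes both grids on $[-1,1]$ used in [1], which have $2^b$ and $2^{b-1}+1$ levels.

A number on a level is left unchanged. Any other number is rounded to one of its two neighboring levels, with the probabilities that make the result unbiased. The variance is at most $\Delta^2/4$. Vectors and matrices are rounded independently in each *real coordinate*, where a complex entry has two such coordinates. Thus, for a vector $u$ of length $M$,
$$\mathbb E\,Q(u,b)=u,\qquad \mathbb E\|Q(u,b)-u\|^2\le 2M\cdot4^{1-b}.\tag{2}$$

QIHT starts from $x^{[0]}=0$ and iterates
$$a^{[n+1]}=x^{[n]}+\mu_nA_n^*\big(\hat y_n-B_nx^{[n]}\big),\qquad x^{[n+1]}=H_s\big(a^{[n+1]}\big).\tag{3}$$
Here $\hat y_n$ is a copy of $Q(y,b_y)$, which may be redrawn or reused. The matrices $A_n$ and $B_n$ are independent copies of $Q(\Phi,b_\Phi)$, drawn independently of $\hat y_n$ and the earlier iterations. This is the double sampling of [12].

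*Step size determination.* Suppose that every realization $\hat\Phi$ of $Q(\Phi,b_\Phi)$ satisfies (1) with constants $\hat\alpha,\hat\beta$. The step analyzed in [1, Appendix A] is $\|g\|^2/\|\hat\Phi g\|^2$, where $g$ is the gradient estimate restricted to the current support. If $g=0$, we take $\hat\beta^{-2}$.

In the variant with shrinkage, the step is divided by $k(1-c)>1$ for as long as it exceeds $(1-c)\|d\|^2/\|\hat\Phi d\|^2$. Here $d$ is the proposed change of the iterate, and $k$ and $c\in(0,1)$ are parameters. Both $g$ and $d$ are $2s$-sparse, so
$$\frac1{\hat\beta^2}\le\mu_n\le\frac1{\hat\alpha^2}\ \text{ without shrinkage},\qquad \frac1{k\hat\beta^2}\le\mu_n\le\frac1{\hat\alpha^2}\ \text{ with shrinkage}.\tag{4}$$

### B. Recovery Guarantees

The main theorem of [1] reads as follows.

**Theorem 1** ([1, Theorem 4]). *Let $\Phi$ satisfy (1) with constants $\alpha,\beta$, and let every realization of $Q(\Phi,b_\Phi)$ satisfy (1) with constants $\hat\alpha,\hat\beta$. Put $\gamma=\beta/\alpha-1$ without shrinkage, and $\gamma=\max\{1-\alpha/(k\beta),\ \beta/\alpha-1\}$ with shrinkage. Define $\hat\gamma$ from $\hat\alpha,\hat\beta$ in the same way. If $\gamma,\hat\gamma\le1/24$, then for every $n\ge0$,*
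$$\mathbb E\|x^{[n]}-x^s\|\le2^{-n}\|x^s\|+9\epsilon_s+4.5\epsilon_q,$$
*where*
$$\epsilon_s=\|x-x^s\|+\frac{\|x-x^s\|_1}{\sqrt s}+\frac{\|e\|}{\min(\beta,\hat\beta)},\qquad \epsilon_q=\frac{\sqrt M}{\hat\beta}\Big(\frac{\|x^s\|}{2^{b_\Phi-1}}+\frac1{2^{b_y-1}}\Big).$$

## III. A Direct Analysis of QIHT

### A. Main Results

*Performance guarantees.* Let $\hat\epsilon_s$ be defined like $\epsilon_s$, with $\hat\beta$ in place of $\min(\beta,\hat\beta)$.

**Theorem 2.** *Let every realization of $Q(\Phi,b_\Phi)$ satisfy (1) with constants $\hat\alpha,\hat\beta$. Suppose that*
$$\frac{\hat\beta}{\hat\alpha}\le\frac{25}{24}\qquad\text{and}\qquad\frac{23}{25}\le\mu_n\hat\alpha^2\le1\quad\text{for all }n,\tag{5}$$
*where $\mu_n$ may depend on $A_n$, $B_n$, $\hat y_n$ and the past. Then the iterates (3) satisfy*
$$\big(\mathbb E\|x^{[n]}-x^s\|^2\big)^{1/2}\le2^{-n}\|x^s\|+3.2\,\hat\epsilon_s+4.4\,\epsilon_q\qquad(n\ge0).$$

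*Proof.* The proof is given in Appendix B. ∎

**Corollary 1.** *Theorem 1 holds.*

*Proof.* The hypothesis $\hat\gamma\le1/24$ gives $\hat\alpha/\hat\beta\ge24/25$. With shrinkage it also gives $\hat\alpha/(k\hat\beta)\ge23/24$. In both cases (4) yields $1\ge\mu_n\hat\alpha^2\ge\frac{23}{24}\cdot\frac{24}{25}$, so (5) holds. Finally, the mean is at most the root mean square, and $\hat\epsilon_s\le\epsilon_s$. ∎

*Controlling the rounding variance.* Define $\sigma\ge0$ by
$$\sigma^2=\hat\beta^{-2}\max_j\mathbb E\|Q(\phi_j,b_\Phi)-\phi_j\|^2.$$
Neither theorem places a lower bound on $b_\Phi$, so (2) alone does not make $\sigma$ small. The RIP does.

**Lemma 1.** *Under the hypotheses of Theorem 2, $\sigma\le1/5$.*

*Proof.* The proof is given in Appendix C. ∎

### B. Comparison with the Original Proof: Discussion and Limitations

*On the steps removed.* The proof in [1] introduces a full precision update with its own step size. It splits the difference of the two updates into four terms and treats the full precision error as a fifth. It also needs three inequalities comparing quantized with unquantized operators. None of this appears here. Identity (7) replaces the decomposition, and (8) handles all sources of noise together.

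*On the role of Lemma 1.* Lemma 2 of [1] compares a scaled product $A_n^*B_n$ with a scaled $\Phi^*\Phi$ using singular values alone. That information is insufficient.

To see this, take $M=N=s=1$, $\Phi=1/4$, $x=e=0$, one-bit levels $\pm1$, and a fresh $\hat y_n$ in each iteration. Then $\gamma=\hat\gamma=\epsilon_s=0$ and $\mu_n=\epsilon_q=1$, but $A_nB_n=-1$ with probability $15/32$. The update is $x^{[n+1]}=(1-A_nB_n)x^{[n]}+A_n\hat y_n$. For $n\ge1$ the iterate is an odd integer, and so
$$\mathbb E|x^{[n+1]}|=\tfrac{15}{16}\,\mathbb E|x^{[n]}|+\tfrac{17}{32}.$$
The limit is $8.5>4.5$. This example lies outside the regime $N\gg M$ of [1], but it shows that a proof must use the presence of a second column. Lemma 1 does so and closes this gap.

*On the scope.* As in [1], the RIP is required of every realization, which is a strong assumption. We use the update rule and step size of the theorem in [1] and its proof. The pseudocode there prints a step size with two different matrices in its denominator. That quotient need not be real, and Theorem 2 covers it only when it satisfies (5).

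## IV. Conclusion

The QIHT guarantee follows from the usual IHT argument once the matrix used for the adjoint is taken as the measurement matrix. Independence gives the second moment of the resulting noise, and the RIP keeps its dependence on the current error small. A natural next step is to treat quantizations that satisfy the RIP only with high probability.

## Appendix

### A. Preliminaries

Fix a set $S$ of $s$ indices containing the support of $x^s$. Put
$$X=\|x^s\|,\qquad\kappa=\sqrt{8/3},\qquad\delta=0.086,$$
and define the seminorm
$$\|z\|_\star=\max_{|T|\le s}\|z_{S\cup T}\|.$$

**Lemma 2.** *For any vector $a$, let $r=H_s(a)-x^s$ and $\zeta=\|a-x^s\|_\star$. Then*
$$\|r\|\le\kappa\zeta,\qquad\|r\|^2+\|x^s+r\|^2\le X^2+2X\zeta+2\zeta^2.\tag{6}$$

*Proof.* Let $\Gamma$ be the set of $s$ indices kept by $H_s$. Put $z=a-x^s$, $p=\|z_\Gamma\|$ and $q=\|z_{S\setminus\Gamma}\|$. Then $p^2+q^2\le\zeta^2$ and $r=z_\Gamma-x^s_{S\setminus\Gamma}$.

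The sets $S\setminus\Gamma$ and $\Gamma\setminus S$ have equal size, so $\|a_{S\setminus\Gamma}\|\le\|a_{\Gamma\setminus S}\|=\|z_{\Gamma\setminus S}\|\le p$. Hence $\|x^s_{S\setminus\Gamma}\|\le p+q$. Using $2pq\le\frac23p^2+\frac32q^2$, we obtain
$$\|r\|^2\le p^2+(p+q)^2\le\tfrac83\zeta^2.$$
Since $x^s+r$ is supported on $\Gamma$,
$$\|r\|^2+\|x^s+r\|^2=X^2+2\operatorname{Re}\langle r,x^s+r\rangle=X^2+2\operatorname{Re}\langle z_\Gamma,x^s_\Gamma+z_\Gamma\rangle\le X^2+2\zeta(X+\zeta).\qquad∎$$

**Lemma 3.** *Let $A$ satisfy (1) with constants $\hat\alpha,\hat\beta$, and let (5) hold for a step size $\mu$. If $r$ has at most $s$ nonzero entries outside $S$, then for every $w$,*
$$\|(I-\mu A^*A)r+\mu A^*w\|_\star\le\sqrt{3/2}\,\delta\|r\|+(1+\delta)\|w\|/\hat\beta.$$

*Proof.* Let $G=I-\mu A^*A$. A principal submatrix of $G$ of size at most $2s$ has its eigenvalues in $[1-\mu\hat\beta^2,\,1-\mu\hat\alpha^2]$. By (5) and $(25/24)^2<1+\delta$, this interval lies in $[-\delta,\delta]$ and has length at most $\delta$. The submatrix therefore has norm at most $\delta$. Its off-diagonal blocks have norm at most $\delta/2$, because they are unchanged when we subtract the midpoint of the interval times $I$.

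Let $U=S\cup\operatorname{supp}r$ and $|T|\le s$. Writing $r=r_S+r_{U\setminus S}$ in the second term below gives
$$\|(Gr)_{S\cup T}\|^2\le\|(Gr)_U\|^2+\|(Gr)_{T\setminus U}\|^2\le\delta^2\|r\|^2+\tfrac{\delta^2}4\big(\|r_S\|+\|r_{U\setminus S}\|\big)^2\le\tfrac32\delta^2\|r\|^2.$$
Finally, $\|\mu A^*w\|_\star\le\mu\hat\beta\|w\|\le(1+\delta)\|w\|/\hat\beta$. ∎

### B. Proof of Theorem 2

Put $r^{[n]}=x^{[n]}-x^s$. Let $\zeta_n=\|a^{[n]}-x^s\|_\star$ for $n\ge1$, and let $\zeta_0=X/\kappa$. Then (6) holds for $r^{[n]}$ and $\zeta_n$, by Lemma 2 if $n\ge1$ and directly if $n=0$. Define
$$Z_n=(\mathbb E\zeta_n^2)^{1/2},\qquad L=\big(\hat\beta^{-2}\,\mathbb E\|Q(y,b_y)-\Phi x^s\|^2+\sigma^2X^2\big)^{1/2}.$$

**(a) One iteration.** Rearranging (3) gives
$$a^{[n+1]}-x^s=(I-\mu_nA_n^*A_n)\,r^{[n]}+\mu_nA_n^*w,\tag{7}$$
where
$$w=(\hat y_n-\Phi x^s)+(A_n-\Phi)r^{[n]}-(B_n-\Phi)x^{[n]}.$$

Given $\hat y_n$ and $x^{[n]}$, the columns of $A_n-\Phi$ and $B_n-\Phi$ are independent and centered, and each has second moment at most $\sigma^2\hat\beta^2$. All cross terms in $\mathbb E\|w\|^2$ therefore vanish, and
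$$\begin{aligned}\hat\beta^{-2}\,\mathbb E\|w\|^2&\le\hat\beta^{-2}\,\mathbb E\|\hat y_n-\Phi x^s\|^2+\sigma^2\,\mathbb E\big[\|r^{[n]}\|^2+\|x^{[n]}\|^2\big]\\&\le L^2+2\sigma^2XZ_n+2\sigma^2Z_n^2\\&\le(L+Z_n/5)^2+(Z_n/5)^2.\end{aligned}\tag{8}$$
The second line uses (6) and $\mathbb E\zeta_n\le Z_n$. The third uses $\sigma X\le L$ and Lemma 1.

Lemma 3 applies to (7) for every outcome, so the dependence of $\mu_n$ and $w$ on $A_n$ is harmless. Since $\|r^{[n]}\|\le\kappa\zeta_n$ and $\sqrt{3/2}\,\kappa=2$, it gives $\zeta_{n+1}\le2\delta\zeta_n+(1+\delta)\|w\|/\hat\beta$. By Minkowski's inequality and (8),
$$Z_{n+1}\le0.172\,Z_n+1.086\sqrt{(L+Z_n/5)^2+(Z_n/5)^2}.\tag{9}$$

**(b) The recursion.** Suppose that $Z_n\le t+1.9L$ for some $t\ge0$. By the triangle inequality in the plane, the square root in (9) is at most
$$\tfrac{\sqrt2}5\,t+\sqrt{1.38^2+0.38^2}\;L\le0.3t+1.44L.$$
Hence
$$Z_{n+1}\le0.172\,(t+1.9L)+1.086\,(0.3t+1.44L)\le t/2+1.9L.$$
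By induction, $Z_n\le2^{-n}X/\kappa+1.9L$. With (6), this gives
$$\big(\mathbb E\|r^{[n]}\|^2\big)^{1/2}\le\kappa Z_n\le2^{-n}X+3.11L.\tag{10}$$

**(c) The noise level.** Applying (2) to $y$ and to the columns of $\Phi$ gives
$$L\le\|y-\Phi x^s\|/\hat\beta+\sqrt2\,\epsilon_q.$$
Here $y-\Phi x^s=\Phi u+e$, with $u=x-x^s$. Split $u$ into blocks $u_0,u_1,\dots$ of $s$ entries in order of decreasing magnitude, the last block possibly being shorter. Then $\|u_i\|\le\|u_{i-1}\|_1/\sqrt s$ for $i\ge1$.

The matrix $\Phi$ is an average of realizations of $Q(\Phi,b_\Phi)$, so it inherits their upper RIP constant $\hat\beta$. Therefore
$$\|\Phi u\|\le\hat\beta\sum_i\|u_i\|\le\hat\beta\big(\|u\|+\|u\|_1/\sqrt s\big).$$
It follows that $L\le\hat\epsilon_s+\sqrt2\,\epsilon_q$. Since $3.11\sqrt2<4.4$, inequality (10) proves the theorem. ∎

### C. Proof of Lemma 1

Fix a column $\phi_j$, and let $m$ be the number of its real coordinates that do not lie on a level. Its total rounding variance is at most $m\Delta^2/4$.

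Choose an index $l\ne j$ and fix a rounding of every column other than $\phi_j$. Let $v$ have entry $1$ at $j$, entry $-1$ at $l$, and zeros elsewhere. For any rounding of $\phi_j$, each real coordinate of $\hat\Phi v$ is a difference of two levels, and hence an integer multiple of $\Delta$. Each of the $m$ free coordinates can take two consecutive multiples $i\Delta$ and $(i+1)\Delta$, whose squares differ by $|2i+1|\Delta^2\ge\Delta^2$.

Choosing the larger square in every free coordinate gives a realization $\hat\Phi_+$, and choosing the smaller gives a realization $\hat\Phi_-$. The vector $v$ is $2$-sparse with $\|v\|^2=2$, so (1) yields
$$m\Delta^2\le\|\hat\Phi_+v\|^2-\|\hat\Phi_-v\|^2\le2(\hat\beta^2-\hat\alpha^2).$$
This holds for every $j$. Hence, by (5),
$$\sigma^2\le\frac12\Big(1-\frac{\hat\alpha^2}{\hat\beta^2}\Big)\le\frac{49}{1250}<\frac1{25}.\qquad∎$$
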